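# Short Proofs for Convex Case Capital Investment

Claude

*Autonomous unpublished manuscript*

In online capital investment, a producer decides when to buy machines without knowing the future demand or the future machines. We consider the convex case, in which a lower production cost never comes with a lower price. Itoh proved that the ratio $4+2\sqrt2$ of the algorithm CONVEX of Azar et al. is tight. He also proved three bounds for $\gamma$-restricted instances, in which every price is at least $\gamma$ times the production cost. We give short, self-contained proofs of all four results. One explicit sequence shows that CONVEX with parameters $\alpha,\beta>0$ has competitive ratio at least $1+\alpha+1/\beta$, even on $\gamma$-restricted instances (Theorem 3.2). One charging argument gives the matching upper bound on these instances when $1/\alpha+\beta+1/\gamma\le1$ (Theorem 4.2). Itoh's three bounds for CONVEX follow, and his upper bound $5+4/(\gamma-4)$ improves to $5+4/(\gamma-1)$ for any $\gamma>1$ with suitable parameters. Two machines suffice for his lower bound $2-\varepsilon$ against all deterministic algorithms (Theorem 5.1).

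KEYWORDS: Capital Investment, Convex Case, Competitive Ratio, $\gamma$-Restricted, Charging Argument

## 1 Introduction

### 1.1 Background and Motivation

The *online capital investment problem* of Azar et al. [1] generalizes ski rental. A producer must supply one unit of a commodity per time step for an unknown period. Machines come onto the market over time, each with a price and a cost per unit produced. For the convex case, Azar et al. gave a deterministic algorithm CONVEX with two parameters $\alpha$ and $\beta$. They proved that it is $(4+2\sqrt2)$-competitive for a suitable choice of the parameters.

Itoh [4] introduced $\gamma$-restricted instances and proved the following, where $\varepsilon>0$ is arbitrary.

1. With the parameters of [1], CONVEX has ratio at least $4+2\sqrt2-\varepsilon$ in the convex case [4, Theorem 3.3].
2. For $\gamma\ge6$, CONVEX with parameters tuned to $\gamma$ is $\{5+4/(\gamma-4)\}$-competitive on $\gamma$-restricted instances [4, Theorem 4.3].
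3. For $\gamma\ge6$, the tuned algorithm has ratio at least $5-\varepsilon$ on these instances [4, Theorem 4.4].
4. For $\gamma>0$, every deterministic online algorithm has ratio at least $2-\varepsilon$ on these instances [4, Theorem 5.4].

His proofs of (1) and (3) follow the algorithm through a sequence of geometrically priced machines, using an estimate for a product and several geometric sums. The proof of (2) is an induction over time with nested cases. The proof of (4) uses an adaptive sequence of machines, three offline strategies and a classification of phases.

Later work has largely concerned the *static* case, in which all machines are available from the start. There Damaschke [3] gave a 4-competitive algorithm in continuous time and a deterministic lower bound of 3.618, which Meng [7] recently raised to 4. Azar, Cohen and Roytman [2] proved a lower bound of $e$ for randomized algorithms. These results do not determine the ratio of CONVEX, and we know of no proofs of (1)–(3) other than Itoh's.

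### 1.2 Main Results

We derive (1)–(3) from two statements about CONVEX on $\gamma$-restricted instances.

- For all $\alpha,\beta,\gamma>0$, its ratio is at least $1+\alpha+1/\beta$ (Theorem 3.2).
- If $1/\alpha+\beta+1/\gamma\le1$, its ratio is exactly $1+\alpha+1/\beta$ (Theorem 4.2).

Results (1), (2) and (3) are contained in Corollaries 3.3, 4.3 and 4.4, respectively. Result (4) is Theorem 5.1. No proof below relies on a cited result.

For the lower bound we keep Itoh's idea of machines with nearly equal production costs, against an offline player who never upgrades. The change is to offer a new machine at *every* step after an initial period, priced in proportion to the current time. The purchase times then need not be computed, because the capital costs are bounded below by a telescoping sum.

For the upper bound we keep the plan of [1], also used in [4]: compare the capital cost with the production cost, and the production cost with the optimum. The first comparison is due to [1], and we include its short proof. For the second, we replace the induction by a direct charge to each offline machine, in the style of dual fitting for facility location [5].

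For (4), we observe that the classical ski rental adversary [6] survives the $\gamma$-restriction. Itoh pointed out the connection with ski rental for the unrestricted case.

## 2 Preliminaries

An instance $\sigma$ consists of production requests at times $1,\dots,n$ and a finite set of machines. A machine $m=(t,c,p)$ can be bought at any time $j\ge t$ for the *capital cost* $c\ge0$. Once bought, it produces any number of units at the *production cost* $p\ge0$ each. At least one machine has $t=1$. At each time, an algorithm may buy available machines and must then produce one unit.

An online algorithm learns of a machine only when it becomes available, and it does not know $n$. All algorithms in this paper are deterministic. We write $\mathrm{ON}(\sigma)$ for the total cost of an algorithm ON, and $\mathrm{OPT}(\sigma)$ for the least possible total cost.

**Definition 2.1:** An instance is *convex* if $p<p'$ implies $c\ge c'$ for any two machines $(t,c,p)$ and $(t',c',p')$. It is *$\gamma$-restricted* if it is convex and every machine satisfies $c\ge\gamma p$.

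**Definition 2.2:** An algorithm ON is *$\rho$-competitive* on a class of instances if $\mathrm{ON}(\sigma)\le\rho\cdot\mathrm{OPT}(\sigma)$ throughout the class. Its *competitive ratio* on the class is the infimum of such $\rho$.

## 3 Competitive Ratio of the Algorithm CONVEX

### 3.1 The Algorithm and the Known Upper Bound

Fix $\alpha,\beta>0$. Let $\mathrm{prod}[u,v]$ be the production cost paid by CONVEX at times $u,\dots,v$, with value $0$ if $v<u$.

**The Online Algorithm CONVEX [1]:**

**Step 1:** At time 1, buy an available machine with the least $c+p$.

**Step 2:** At time $j\ge2$, suppose the current machine has costs $c,p$ and was bought at time $j'$.

- **Step 2-1:** If $\mathrm{prod}[j',j-1]<\beta c$, keep it.
- **Step 2-2:** Otherwise, call an available machine *affordable* if its capital cost is at most $\alpha\cdot\mathrm{prod}[1,j-1]$. If some affordable machine has production cost below $p$, buy an affordable machine with the least production cost.

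The $j$th unit is then produced by the machine bought most recently.

We call a time a *review* if Step 1 or Step 2-2 is executed at that time. Machines are bought only at reviews. The following bound is quoted for comparison.

**Theorem 3.1 [1, Theorem 3.1]:** *If $\alpha\ge2$ and $1/\alpha+2\beta\le1$, then CONVEX is $(1+\alpha+1/\beta)$-competitive on convex instances.*

### 3.2 Lower Bound for the Algorithm CONVEX

**Theorem 3.2:** *For any $\alpha,\beta,\gamma,\varepsilon>0$, there is a $\gamma$-restricted instance $\sigma$ with $\mathrm{CONVEX}(\sigma)/\mathrm{OPT}(\sigma)\ge1+\alpha+1/\beta-\varepsilon$.*

**Proof:** Fix an integer $N\ge2\gamma/\alpha$. For each integer $k\ge N$, let the machine $m_k$ have
$$\text{capital cost }\ \alpha k\qquad\text{and}\qquad\text{production cost }\ 1+1/k .$$
Make $m_N$ available at time 1, and $m_k$ at time $k$ for $k>N$. These machines satisfy convexity and $c/p\ge\alpha N/2\ge\gamma$. We first let the requests continue forever, and choose the stopping time afterwards.

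The first $N$ units cost $N+1$ in total, and each later unit costs more than 1. Hence $\mathrm{prod}[1,j-1]\ge j$ for all $j>N$. So at a review $j>N$ the new machine $m_j$ is affordable. Since it has the least production cost so far, CONVEX buys it.

Step 2-1 cannot apply forever, so the reviews after time $N$ form an infinite sequence $j_1<j_2<\cdots$. Each unit costs more than 1, so Step 2-1 gives
$$j_{i+1}-j_i\le\beta\cdot\alpha j_i+1\le\beta_N\cdot\alpha j_i,\qquad\text{where }\ \beta_N=\beta+\frac1{\alpha N}.$$

Let $\sigma$ be the instance cut off after time $n=j_s$. CONVEX pays at least $n$ for production, $\alpha n$ for its last machine, and $\alpha j_i\ge(j_{i+1}-j_i)/\beta_N$ for $m_{j_i}$ when $i<s$. The offline player can use $m_N$ throughout. Therefore
$$\frac{\mathrm{CONVEX}(\sigma)}{\mathrm{OPT}(\sigma)}\ge\frac{n+\alpha n+(n-j_1)/\beta_N}{\alpha N+(1+1/N)\,n}\ \longrightarrow\ \frac{1+\alpha+1/\beta_N}{1+1/N}\qquad(s\to\infty).$$
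This limit exceeds $1+\alpha+1/\beta-\varepsilon$ when $N$ is large. $\blacksquare$

The parameters of [1] are $\alpha=1+\sqrt2$ and $\beta=1/(2+\sqrt2)$. Substituting them gives result (1).

**Corollary 3.3:** *For these parameters and any $\varepsilon>0$, there is a convex instance $\sigma$ with $\mathrm{CONVEX}(\sigma)/\mathrm{OPT}(\sigma)\ge4+2\sqrt2-\varepsilon$.*

## 4 Competitive Ratio for the $\gamma$-Restricted Convex Case

**Lemma 4.1:** *Let $\alpha,\beta,\gamma>0$ satisfy $1/\alpha+\beta+1/\gamma\le1$. For any $\gamma$-restricted instance $\sigma$ with $n$ requests, $\mathrm{prod}[1,n]\le\mathrm{OPT}(\sigma)$.*

**Proof:** Fix an optimal solution. If CONVEX pays no more for a unit than this solution does, charge the payment to the optimal production cost of that unit. Otherwise, charge it to the machine that the optimal solution uses for that unit. It suffices to show that a machine $m=(t,c,p)$ is charged at most $c$.

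Let $v$ be the last time at which $m$ is charged, so that its total charge is at most $\mathrm{prod}[t,v]$. Let $u\le v$ be the last review up to time $v$. CONVEX uses a single machine $m'=(t',c',p')$ at times $u,\dots,v$. Since $m$ is charged at time $v$, we have $p<p'$, and convexity gives $c'\le c$. We now bound three quantities.

- $\mathrm{prod}[t,u-1]\le c/\alpha$. This is trivial if $t\ge u$. Otherwise, Step 2-2 was executed at time $u$ with $m$ available, and it left CONVEX with the higher production cost $p'$. So $m$ was not affordable, that is, $c>\alpha\cdot\mathrm{prod}[1,u-1]$.
- $\mathrm{prod}[u,v-1]\le\beta c'$. This is trivial if $u=v$. Otherwise, Step 2-1 applies at time $v$, and $m'$ was bought no later than time $u$.
- $\mathrm{prod}[v,v]=p'\le c'/\gamma$, by the $\gamma$-restriction.

Adding these bounds gives $\mathrm{prod}[t,v]\le(1/\alpha+\beta+1/\gamma)\,c\le c$. $\blacksquare$

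**Theorem 4.2:** *Let $\alpha,\beta,\gamma>0$ satisfy $1/\alpha+\beta+1/\gamma\le1$. On $\gamma$-restricted instances, CONVEX is $(1+\alpha+1/\beta)$-competitive, and this is its exact competitive ratio.*

**Proof:** By Lemma 4.1, the total production cost is at most $\mathrm{OPT}(\sigma)$.

A machine of capital cost $c$ is replaced only after at least $\beta c$ has been spent producing with it. So all machines except the last cost at most $\mathrm{OPT}(\sigma)/\beta$ together.

The last machine costs at most $\alpha\cdot\mathrm{OPT}(\sigma)$. If it was bought in Step 2-2, this holds because it was affordable. If it was bought in Step 1, it costs no more than the optimal solution spends at time 1, and $\alpha>1$.

The sum of the three bounds is $(1+\alpha+1/\beta)\,\mathrm{OPT}(\sigma)$. Theorem 3.2 shows that the factor is exact. $\blacksquare$

Result (2), with Itoh's parameters, is part (a) of the next corollary.

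**Corollary 4.3:** *On $\gamma$-restricted instances, the competitive ratio of CONVEX is*

(a) *$5+4/(\gamma-4)$, if $\gamma>4$, $\alpha=(2\gamma-4)/(\gamma-4)$ and $\beta=1/2$;*

(b) *$5+4/(\gamma-1)$, if $\gamma>1$ and $\alpha=1/\beta=2\gamma/(\gamma-1)$.*

**Proof:** We have $1/\alpha+\beta=1-1/(\gamma-2)$ in (a) and $1/\alpha+\beta=1-1/\gamma$ in (b). So Theorem 4.2 applies in both cases. $\blacksquare$

**Corollary 4.4:** *Let $\alpha,\beta>0$ satisfy $1/\alpha+\beta\le1$. For any $\gamma,\varepsilon>0$, there is a $\gamma$-restricted instance $\sigma$ with $\mathrm{CONVEX}(\sigma)/\mathrm{OPT}(\sigma)\ge5-\varepsilon$.*

**Proof:** Apply Theorem 3.2 and note that
$$\alpha+\frac1\beta\ge\Bigl(\alpha+\frac1\beta\Bigr)\Bigl(\frac1\alpha+\beta\Bigr)=2+\alpha\beta+\frac1{\alpha\beta}\ge4.\qquad\blacksquare$$

Corollary 4.4 covers the parameters of Theorems 3.1 and 4.2, and it contains result (3). Indeed, for $\gamma\ge6$, Itoh takes the pair that minimizes $1+\alpha+1/\beta$ subject to
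$$\frac{\beta\gamma+1}{\alpha\beta\gamma}\le1\qquad\text{and}\qquad\frac1\alpha+\frac{\beta^2\gamma}{\beta\gamma-1}\le1 .$$
The pair in Corollary 4.3(a) is feasible, so the minimum is at most 7. This forces $\beta\gamma>1$, and hence $\beta^2\gamma/(\beta\gamma-1)>\beta+1/\gamma$. Thus both Theorem 4.2 and Corollary 4.4 apply to the minimizing pair.

**Remark 4.5:** The introduction of [4] imposes convexity only when the machine with the lower production cost is not the older one. The results hold under this weaker definition too. The only use of convexity in the upper bound is the inequality $c'\le c$ in Lemma 4.1. If $t<t'$ and $c<c'$, then $m$ was affordable when $m'$ was bought in Step 2-2, which is impossible because $p<p'$.

## 5 General Lower Bound for the $\gamma$-Restricted Convex Case

Ski rental is not $\gamma$-restricted, because renting has no capital cost. However, a capital cost of $\gamma$ for renting is negligible once buying is expensive enough. This gives result (4).

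**Theorem 5.1:** *For any $\gamma,\varepsilon>0$ and any deterministic online algorithm ON, there is a $\gamma$-restricted instance $\sigma$ with $\mathrm{ON}(\sigma)/\mathrm{OPT}(\sigma)\ge2-\varepsilon$.*

**Proof:** Take an integer $N>\max\{\gamma,4\}$, and offer only the machines $m_1=(1,\gamma,1)$ and $m_2=(1,N,1/N)$. Any instance $\sigma$ with these machines is $\gamma$-restricted. If it has $n$ requests, then
$$\mathrm{OPT}(\sigma)\le\min\{\gamma+n,\ N+n/N\}.$$

If ON has not bought $m_2$ by time $N^2$, stop there. The ratio is then at least $N^2/(2N)\ge2$.

Otherwise, stop at the time $n$ at which ON first buys $m_2$. Then $\mathrm{ON}(\sigma)\ge X$, where $X=n-1+N\ge\max\{n,N\}$. Adding the two bounds on the optimum gives
$$2\,\mathrm{OPT}(\sigma)\le X+(\gamma+1)+\frac nN\le\Bigl(1+\frac{\gamma+2}{N}\Bigr)X .$$
So the ratio is at least $2/(1+(\gamma+2)/N)$, which exceeds $2-\varepsilon$ when $N$ is large. $\blacksquare$

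## 6 Concluding Remarks

The three terms of $1+\alpha+1/\beta$ have the same meaning in Theorems 3.2 and 4.2: they are the production cost, the last machine, and all earlier machines. The three terms of the condition $1/\alpha+\beta+1/\gamma\le1$ are the production cost before the last review, the cost of waiting after it, and the cost of one more unit.

Two questions are not addressed here.

1. What is the exact ratio of CONVEX on $\gamma$-restricted instances when $1/\alpha+\beta+1/\gamma>1$? In this range we prove only the lower bound of Theorem 3.2.
2. What is the best deterministic ratio on $\gamma$-restricted instances when machines arrive over time? Theorem 5.1 is meant only as a short proof of Itoh's bound, and larger lower bounds are known for the unrestricted static problem [2, 3, 7].
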